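\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amssymb, booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ps}{W^{1,p}(\Omega)}
\newcommand{\pz}{W^{1,p}_0(\Omega)}
\newcommand{\pb}{W^{1-\frac1p,p}(\partial\Omega)}
\newcommand{\pis}{W^{-1,p'}(\Omega)}

\begin{document}

\title{A short proof of the error estimates for physics-informed neural networks for the $p$-Laplace equation}
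\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choi, Ko and Kwon recently proved \textit{a posteriori} and C\'ea-type error estimates for physics-informed neural networks for the $p$-Laplace equation, with the interior residual measured in $W^{-1,p'}$ and the boundary residual in $W^{1-\frac1p,p}$. We give a short proof that treats all $1<p<\infty$ at once. It uses one test function and one elementary monotonicity inequality, which we prove and then apply twice: to the gradients with exponent $p$, and to the fluxes with exponent $p'$. The same argument removes the hypothesis that the error is already small. It also raises the exponent of the boundary residual from $\min\{p-1,\frac1{p-1}\}$ to the optimal value $\min\{\frac p2,\frac2p\}$, and it applies to parametric problems in which the exponent crosses $2$.
\end{abstract}

\noindent\textbf{Keywords:} Physics-informed neural networks, $p$-Laplace equation, error estimates, monotonicity, parametric problems

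\smallskip
\noindent\textbf{AMS Classification:} 65N15, 35J92, 68T07

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a partial differential equation by minimizing the residuals of the equation and of its boundary condition. Their error analysis rests on two inequalities. A bound for the error in terms of the loss certifies a trained network, and a bound in the other direction converts approximation theorems into convergence rates. For linear problems, a general theory of this kind was developed by Zeinhofer, Masri and Mardal \cite{ZMM}.

For the nonlinear $p$-Laplace equation, Kaltenbach and Zeinhofer \cite{KZ} analyzed the deep Ritz method, Hu et al.\ \cite{Hu} analyzed a dual formulation, and Au Yeung et al.\ \cite{AuYeung} gave a conditional convergence theorem for PINNs. Our subject is the work of Choi, Ko and Kwon \cite{CKK}. They introduced a loss $\calL$ built from the dual norm of the interior residual and the trace norm of the boundary residual. For $p\ne2$, their main results \cite[Theorems 4.5 and 4.7]{CKK} compare a network $v$ from a class $\NN$ with the solution $u^*$:
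\begin{equation}\label{eq:intro}
\|v-u^*\|_{\ps}\le C\calL(v)^{\kappa},\qquad
\|v-u^*\|_{\ps}\le C\Big(\delta(v)+\inf_{z\in\NN}\|z-u^*\|_{\ps}\Big)^{\kappa}.
\end{equation}
Here $\kappa=\min\{p-1,\frac1{p-1}\}$ and $\delta(v)$ is the optimization error. The two residuals of $v$, and also its error, are assumed to have norm at most $1$.

The proof in \cite{CKK} first corrects the boundary values of $v$, then estimates the error of the corrected function, and finally estimates how much the correction has changed the nonlinear residual. It quotes four vector inequalities, and each of the two directions is proved once for $p>2$ and once for $p<2$. When $v$ and $u^*$ both vanish on the boundary, dual-norm estimates had been given by Bobkov and Pastukhova \cite[Theorems 3.2 and 3.3]{BP}, whose elementary proof also separates the two ranges of $p$, and by Muga et al.\ \cite{Muga}.

In this paper we leave $v$ uncorrected and estimate the single number
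\[
D=\int_\Omega\big(|\nabla v|^{p-2}\nabla v-|\nabla u^*|^{p-2}\nabla u^*\big)\cdot(\nabla v-\nabla u^*)\dx .
\]
It is unchanged when gradients are exchanged with fluxes and $p$ with $p'$. Hence one inequality shows that $D$ controls both the gradient error and the flux error. Testing the equation once bounds $D$ by these same two errors, multiplied by the two residuals, and this closes the estimate.

The ingredients have a long history. The monotonicity inequality is classical \cite{GM, Lindqvist}, and we include a proof only to make the argument complete. The quantity $D$ is equivalent to the squared quasi-norm, or natural distance, of Barrett and Liu \cite{BL}, and its symmetry between gradients and fluxes is well known in that theory; see \cite{DE} and \cite[Section 2]{GO}. Testing with the error minus a lifting is a standard device for Dirichlet problems. Closest in spirit is the duality-gap estimate of Gazca-Orozco for non-conforming fields \cite[Theorem 4.4]{GO}, which also works with gradient and flux errors together, by means of Bregman divergences and a Bregman--Young inequality. The exponents $\frac p2$ and $\frac2p$ are familiar from the continuity of metric projections in $L^p$; compare \cite{Bj}. What we contribute is the following.

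\begin{itemize}
\item[1.] \textbf{One proof for all exponents}: Both estimates in \eqref{eq:intro} follow from Lemma \ref{lem:mono} and one test function. We need no distinction between $p>2$ and $p<2$, no separate continuity inequality for the flux, and no perturbation estimate for the residual. Nor do we use shifted $N$-functions or a dual variational problem.

\item[2.] \textbf{Stronger estimates}: We assume nothing about the unknown error $v-u^*$. The boundary residual enters with the exponent $\min\{\frac p2,\frac2p\}$, which is optimal and exceeds the exponent $\kappa$ of \cite[Proposition 4.4]{CKK} for every $p\neq2$.

\item[3.] \textbf{Parametric problems}: The variable exponent may range over any compact subinterval of $(1,\infty)$, while in \cite{CKK} it stays on one side of $2$.
\end{itemize}

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:err} contains the whole proof of \eqref{eq:intro}. The later sections are supplements: Section \ref{sec:para} treats parametric problems, Section \ref{sec:sharp} shows that the exponents are optimal, and Section \ref{sec:concl} concludes.

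\section{Preliminary}\label{sec:prelim}

\subsection{Notations and auxiliary results}

Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain and $1<p<\infty$. The conjugate of an exponent $q$ is $q'=\frac q{q-1}$. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm, $\|v\|_{1,p}=(\|v\|_p^p+\|\nabla v\|_p^p)^{1/p}$ for the norm of $\ps$, and $\|\cdot\|_*$ for the corresponding dual norm on $\pis=(\pz)^*$. The norm of $\pb$ is given by
\[
\|h\|_\partial^p=\int_{\partial\Omega}|h|^p+\int_{\partial\Omega}\int_{\partial\Omega}\frac{|h(x)-h(y)|^p}{|x-y|^{d+p-2}},
\]
with respect to surface measure; for $d=1$ the double integral is omitted. The proof of \eqref{eq:intro} quotes only the following linear facts; see \cite[Chapter 2]{Necas} and \cite[Corollary 9.19]{Brezis}.

\begin{theorem}[Trace, lifting and Poincar\'e inequalities]\label{thm:trace}
The trace operator $\gamma:\ps\to\pb$ has kernel $\pz$ and a linear right inverse $Z$. There is $\Lambda=\Lambda(p,\Omega)\ge1$ such that
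\[
\|\gamma v\|_\partial\le\Lambda\|v\|_{1,p},\qquad
\|Zh\|_{1,p}\le\Lambda\|h\|_\partial,\qquad
\|\varphi\|_{1,p}\le\Lambda\|\nabla\varphi\|_p
\]
for all $v\in\ps$, $h\in\pb$ and $\varphi\in\pz$.
\end{theorem}

Unless we say otherwise, $C$ denotes a constant that depends only on $p$, $\Lambda$ and the bound $M$ or $K$ named in the statement. All such constants arise from sums, products and powers, so they are continuous in these quantities. As in \cite[Section 2.1]{CKK}, we take $\Lambda$ to be continuous in $p$, and then so is $C$. This plays no role when $p$ is fixed.

\subsection{Neural networks}

Let $\NN_\Theta\subset\ps$ be the set of functions realized by a feed-forward architecture with parameter space $\Theta$. Our estimates hold for arbitrary subsets of $\ps$. The network structure matters only for the convergence rates, where we use \cite[Theorem 4.9]{GR} in the form given in \cite[Theorem 2.5]{CKK}.

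\begin{theorem}[Approximation]\label{thm:approx}
Let $U\subset\R^N$ be a bounded Lipschitz domain, $k\ge2$ an integer, $1<q<\infty$ and $0<\tau<1$. For $u\in W^{k,q}(U)$ and $n\in\mathbb N$ there is a $\tanh$ architecture with $\dim\Theta_n=\mathcal O(n)$ such that
\[
\inf_{z\in\NN_{\Theta_n}}\|z-u\|_{W^{1,q}(U)}\le C(U,k,q,\tau)\,n^{-\frac{k-1-\tau}{N}}\|u\|_{W^{k,q}(U)}.
\]
\end{theorem}

\subsection{The \texorpdfstring{$p$}{p}-Laplace equation and the loss functional}

For $1<q<\infty$ and $\xi\in\R^d$ put $A_q(\xi)=|\xi|^{q-2}\xi$, with $A_q(0)=0$. Since $(p-1)(p'-1)=1$,
\begin{equation}\label{eq:inverse}
A_{p'}(A_p(\xi))=\xi\qquad\text{and}\qquad|A_p(\xi)|^{p'}=|\xi|^p .
\end{equation}
Given $f\in\pis$ and $g\in\pb$, the residuals of $v\in\ps$ are defined by
\[
\langle R(v),\varphi\rangle=\int_\Omega A_p(\nabla v)\cdot\nabla\varphi\dx-\langle f,\varphi\rangle\quad\big(\varphi\in\pz\big),\qquad B(v)=\gamma v-g .
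\]
We denote by $u^*\in\ps$ a weak solution of
\[
-\operatorname{div}A_p(\nabla u^*)=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega,
\]
which means that $R(u^*)=0$ and $B(u^*)=0$. The loss analyzed in \cite{CKK} is
\[
\calL(v)=\|R(v)\|_*^\alpha+\|B(v)\|_\partial,\qquad\alpha=\max\Big\{1,\frac1{p-1}\Big\}.
\]

All our exponents are determined by $s=\max\{2,p\}$ and $t=\max\{2,p'\}$. Note that $\alpha=t-1$. We define $\rho$, $\beta$ and $\kappa$ by the first row of the following table.
\begin{center}
\begin{tabular}{ccccc}
\toprule
& $\alpha=t-1$ & $\rho=1/(s-1)$ & $\beta=t'/s$ & $\kappa=\rho/\alpha$\\
\midrule
$p\le2$ & $1/(p-1)$ & $1$ & $p/2$ & $p-1$\\
$p\ge2$ & $1$ & $1/(p-1)$ & $2/p$ & $1/(p-1)$\\
\bottomrule
\end{tabular}
\end{center}
Since $\kappa=\frac{t'-1}{s-1}$ and $1<t'\le s$, we have $\kappa\le\beta\le1$.

\section{Error estimates for approximate solutions}\label{sec:err}

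We start with the only inequality for $A_q$ that we need.

\begin{lemma}\label{lem:mono}
Let $1<q<\infty$, $\sigma=\max\{2,q\}$ and $c=\min\{\frac12,q-1\}$. For all $F,G\in L^q(\Omega;\R^d)$,
\[
\|F-G\|_q^\sigma\le\frac{2^{\sigma-2}}{c}\big(\|F\|_q^q+\|G\|_q^q\big)^{\frac\sigma q-1}\int_\Omega\big(A_q(F)-A_q(G)\big)\cdot(F-G)\dx .
\]
\end{lemma}

\begin{proof}
For $\xi,\eta\in\R^d$ with $m:=\max\{|\xi|,|\eta|\}>0$, we claim that
\begin{equation}\label{eq:point}
\omega:=\big(A_q(\xi)-A_q(\eta)\big)\cdot(\xi-\eta)\ge c\,m^{q-2}|\xi-\eta|^2 .
\end{equation}
By symmetry and homogeneity, assume $|\eta|\le|\xi|=1$. For fixed $|\eta|$, both sides are affine in $\xi\cdot\eta\in[-|\eta|,|\eta|]$. It therefore suffices to check the endpoints, where $\eta=\lambda\xi$ with $|\lambda|\le1$, and there we need $1-|\lambda|^{q-2}\lambda\ge c(1-\lambda)$. For $\lambda\le0$ this holds because $c\le\frac12$. For $\lambda>0$ it holds because $\lambda^{q-1}\le\lambda^c\le1-c(1-\lambda)$, by the concavity of $\lambda^c$.

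Since $|\xi-\eta|\le2m$, \eqref{eq:point} gives $|\xi-\eta|^\sigma\le2^{\sigma-2}c^{-1}\omega\,m^{\sigma-q}$, that is,
\[
|\xi-\eta|^q\le\big(2^{\sigma-2}c^{-1}\omega\big)^{\frac q\sigma}\,(m^q)^{1-\frac q\sigma}.
\]
Take $\xi=F(x)$ and $\eta=G(x)$, integrate, and use H\"older's inequality and $m^q\le|F|^q+|G|^q$.
\end{proof}

The next proposition compares the error with the residuals in both directions.

\begin{proposition}\label{prop:main}
Let $v\in\ps$, and suppose that $\|\nabla v\|_p\le M$ and $\|\nabla u^*\|_p\le M$. Then
\begin{align}
\calL(v)&\le C\|v-u^*\|_{1,p},\label{eq:eff}\\
\|v-u^*\|_{1,p}&\le C\big(\|R(v)\|_*^\rho+\|B(v)\|_\partial^\beta+\|B(v)\|_\partial\big).\label{eq:rel}
\end{align}
\end{proposition}

\begin{proof}
Put $e=v-u^*$ and $S=A_p(\nabla v)-A_p(\nabla u^*)$, and write
\[
X=\|\nabla e\|_p,\qquad Y=\|S\|_{p'},\qquad D=\int_\Omega S\cdot\nabla e\dx,\qquad r=\|R(v)\|_*,\qquad b=\|B(v)\|_\partial .
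\]
Since $u^*$ is a weak solution, $B(v)=\gamma e$ and $\langle R(v),\varphi\rangle=\int_\Omega S\cdot\nabla\varphi\dx$ for $\varphi\in\pz$. In particular, $b\le\Lambda\|e\|_{1,p}$ and $r\le Y$.

Apply Lemma \ref{lem:mono} with $q=p$ to $\nabla v$ and $\nabla u^*$, and with $q=p'$ to $A_p(\nabla v)$ and $A_p(\nabla u^*)$. By \eqref{eq:inverse}, both times the integral equals $D$ and $\|F\|_q^q+\|G\|_q^q\le2M^p$. Thus
\begin{equation}\label{eq:both}
X^s\le CD\qquad\text{and}\qquad Y^t\le CD .
\end{equation}
As $D\le XY$, the second bound gives $r^\alpha\le Y^{t-1}\le CX$. This proves \eqref{eq:eff}.

Next let $w=ZB(v)$. Then $e-w\in\pz$, and Theorem \ref{thm:trace} gives
\begin{equation}\label{eq:lift}
\|w\|_{1,p}\le\Lambda b,\qquad\|e-w\|_{1,p}\le\Lambda(X+\Lambda b).
\end{equation}
Testing with $e-w$ and using $r\le Y$, we obtain
\begin{equation}\label{eq:test}
D=\langle R(v),e-w\rangle+\int_\Omega S\cdot\nabla w\dx\le\Lambda r(X+\Lambda b)+\Lambda bY\le2\Lambda^2(rX+bY).
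\end{equation}
By \eqref{eq:both}, it follows that $D\le CrD^{1/s}+CbD^{1/t}$. One of the two terms on the right is at least $D/2$, so
\begin{equation}\label{eq:D}
D\le C\big(r^{s'}+b^{t'}\big).
\end{equation}
Hence $X\le CD^{1/s}\le C(r^\rho+b^\beta)$. Since $\|e\|_{1,p}\le C(X+b)$ by \eqref{eq:lift}, this proves \eqref{eq:rel}.
\end{proof}

Under \cite[Assumption 4.3]{CKK}, which includes $\|v-u^*\|_{1,p}\le1$ and $\|B(v)\|_\partial\le1$, one may take $M=\|\nabla u^*\|_p+1$, and Proposition \ref{prop:main} then gives both \cite[Proposition 4.4]{CKK} and \cite[Proposition 4.6]{CKK}. To bound $M$ by known quantities we use the usual energy estimate, which is a special case of the computation just made.

\begin{lemma}\label{lem:energy}
Every weak solution satisfies $\|\nabla u^*\|_p^p\le C\big(\|f\|_*^{p'}+\|g\|_\partial^p\big)$.
\end{lemma}

\begin{proof}
The derivation of \eqref{eq:test} did not use $M$. Apply it to the problem with zero data and zero solution, with $u^*$ in the role of $v$. Then $r=\|f\|_*$, $b=\|g\|_\partial$, $D=\|\nabla u^*\|_p^p$, $X=D^{1/p}$ and $Y=D^{1/p'}$. So \eqref{eq:D} follows with $(p,p')$ in place of $(s,t)$.
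\end{proof}

From now on, $K$ is any number with $\|f\|_*\le K$ and $\|g\|_\partial\le K$. We keep two of the three conditions in \cite[Assumption 4.3]{CKK}.

\begin{assumption}\label{ass}
The function $v\in\ps$ satisfies $\|R(v)\|_*\le1$ and $\|B(v)\|_\partial\le1$.
\end{assumption}

\begin{theorem}[\textit{A posteriori} estimate]\label{thm:post}
Let $1<p<\infty$ and let $v$ satisfy Assumption \ref{ass}. Then, with $C=C(p,\Lambda,K)$,
\[
\|v-u^*\|_{1,p}\le C\big(\|R(v)\|_*^\rho+\|B(v)\|_\partial^\beta\big)\le2C\,\calL(v)^\kappa .
\]
\end{theorem}

\begin{proof}
The function $v$ is a weak solution for the data $f+R(v)$ and $g+B(v)$, whose norms are at most $K+1$. So Lemma \ref{lem:energy} bounds $\|\nabla v\|_p$ and $\|\nabla u^*\|_p$ by some $M=M(p,\Lambda,K)$. Now apply \eqref{eq:rel}, noting that $r^\rho=(r^\alpha)^\kappa\le\calL(v)^\kappa$ and $b\le b^\beta\le b^\kappa\le\calL(v)^\kappa$.
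\end{proof}

For a set $\NN\subset\ps$, such as $\NN_\Theta$, the optimization error of $v\in\NN$ is $\delta(v)=\calL(v)-\inf_{z\in\NN}\calL(z)$.

\begin{theorem}[C\'ea's lemma]\label{thm:cea}
Let $1<p<\infty$ and let $v\in\NN$ satisfy Assumption \ref{ass}. Then, with $C=C(p,\Lambda,K)$,
\[
\|v-u^*\|_{1,p}\le C\Big(\delta(v)+\inf_{z\in\NN}\|z-u^*\|_{1,p}\Big)^\kappa .
\]
\end{theorem}

\begin{proof}
The infimum is unchanged if we admit only those $z\in\NN$ with $\|z-u^*\|_{1,p}\le\|v-u^*\|_{1,p}$. By Theorem \ref{thm:post} and Lemma \ref{lem:energy}, these satisfy $\|\nabla z\|_p\le C$. So \eqref{eq:eff} applies to each of them and gives
\[
\calL(v)\le\delta(v)+\calL(z)\le\delta(v)+C\|z-u^*\|_{1,p}.
\]
Take the infimum over $z$ and insert the result into Theorem \ref{thm:post}.
\end{proof}

This completes the proof of \eqref{eq:intro}. Combining Theorems \ref{thm:cea} and \ref{thm:approx} gives the rate of \cite[Corollary 4.8]{CKK}.

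\begin{corollary}[\textit{A priori} estimate]
Let $u^*\in W^{k,p}(\Omega)$ for an integer $k\ge2$, let $0<\tau<1$, and let $\Theta_n$ be given by Theorem \ref{thm:approx}. For every $v\in\NN_{\Theta_n}$ satisfying Assumption \ref{ass},
\[
\|v-u^*\|_{1,p}\le C(p,\Omega,K,k,\tau)\Big(\delta(v)+n^{-\frac{k-1-\tau}d}\|u^*\|_{W^{k,p}(\Omega)}\Big)^\kappa .
\]
\end{corollary}

\section{Error estimates for parametric problems}\label{sec:para}

Following \cite[Section 5]{CKK}, we now let $p$, $f$ and $g$ depend on a parameter $\mu$ in a bounded measurable set $\calP\subset\R^{d_\calP}$. We assume that $1<p^-\le p(\mu)\le p^+<\infty$ and that one number $K$ bounds the norms of the data for all $\mu$. Let $\NN$ be a class of functions $z$ on $\calP\times\Omega$ with $z(\mu,\cdot)\in W^{1,p(\mu)}(\Omega)$. Write $\calL_\mu(z)$ for the loss of $z(\mu,\cdot)$ and
\[
E_\mu(z)=\|z(\mu,\cdot)-u^*(\mu,\cdot)\|_{1,p(\mu)}
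\]
for its error; both are assumed measurable in $\mu$. Put
\[
\calL_\calP(z)=\int_\calP\calL_\mu(z)\dmu,\qquad
\delta_\calP(v)=\calL_\calP(v)-\inf_{z\in\NN}\calL_\calP(z),\qquad
\kappa_0=\min\Big\{p^--1,\frac1{p^+-1}\Big\}.
\]

\begin{theorem}[\textit{A posteriori} estimate and C\'ea's lemma]\label{thm:para}
Let $v\in\NN$, and suppose that $v(\mu,\cdot)$ satisfies Assumption \ref{ass} for every $\mu$. Then
\[
\int_\calP E_\mu(v)\dmu\le C\calL_\calP(v)^{\kappa_0}
\le C\Big(\delta_\calP(v)+\inf_{z\in\NN}\int_\calP\big(E_\mu(z)+E_\mu(z)^{s(\mu)-1}\big)\dmu\Big)^{\kappa_0},
\]
where $s(\mu)=\max\{2,p(\mu)\}$ and the constants depend only on $p^\pm$, $\Omega$, $K$ and $|\calP|$.
\end{theorem}

\begin{proof}
The constants of Section \ref{sec:err} are bounded for $p\in[p^-,p^+]$. Since $\calL_\mu(v)\le2$ and $\kappa_0\le\kappa\le1$ for every such $p$, Theorem \ref{thm:post} gives $E_\mu(v)\le C\calL_\mu(v)^{\kappa_0}$. Jensen's inequality yields the first bound.

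For the second, fix $\mu$ and $z\in\NN$. The constant in the second inequality of \eqref{eq:both} depends on $M$ only through the factor $M^{p(t/p'-1)}=M^{s-2}$. With $M=\|\nabla u^*(\mu,\cdot)\|_{p(\mu)}+E_\mu(z)$, the proof of \eqref{eq:eff} and Lemma \ref{lem:energy} therefore give
\[
\calL_\mu(z)\le C\big(E_\mu(z)+E_\mu(z)^{s(\mu)-1}\big).
\]
Integrate this over $\calP$ and use $\calL_\calP(v)\le\delta_\calP(v)+\calL_\calP(z)$.
\end{proof}

\begin{remark}
The first bound contains both parts of \cite[Theorem 5.4]{CKK}. If $p^+\le2$, then $s(\mu)=2$ and the second bound gives \cite[Theorem 5.6(2)]{CKK}. For $p^->2$, \cite[Theorem 5.6(1)]{CKK} is stated without the term $E_\mu(z)^{s(\mu)-1}$. Its proof, however, applies \cite[Proposition 5.5]{CKK} to the competitors $z$, and that proposition assumes $E_\mu(z)\le1$ for all $\mu$. If the infimum is restricted to such $z$, the extra term is at most $E_\mu(z)$ and we recover the stated bound. We do not claim that the term can be dropped from the unrestricted infimum. It does not affect the rate in \cite[Corollary 5.7]{CKK}, as we show next.
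\end{remark}

\begin{corollary}[\textit{A priori} estimate]
Suppose that $U=\calP\times\Omega$ is a Lipschitz domain and that $u^*\in W^{k,p^+}(U)$ for an integer $k\ge2$. Let $0<\tau<1$ and let $\Theta_n$ be given by Theorem \ref{thm:approx}. For every $v\in\NN_{\Theta_n}$ as in Theorem \ref{thm:para},
\[
\int_\calP E_\mu(v)\dmu\le C\big(\delta_\calP(v)+\varepsilon_n\big)^{\kappa_0},\qquad
\varepsilon_n=n^{-\frac{k-1-\tau}{d_\calP+d}}\|u^*\|_{W^{k,p^+}(U)},
\]
with $C$ independent of $n$ and $v$.
\end{corollary}

\begin{proof}
Since $1\le s(\mu)-1\le p^+$, we have $E_\mu^{s(\mu)-1}\le E_\mu+E_\mu^{p^+}$. H\"older's inequality gives $\int_\calP E_\mu(z)^j\dmu\le C\|z-u^*\|_{W^{1,p^+}(U)}^j$ for $j=1$ and $j=p^+$. By Theorem \ref{thm:approx}, the infimum in Theorem \ref{thm:para} is thus at most $C(\varepsilon_n+\varepsilon_n^{p^+})\le C(1+\varepsilon_1^{p^+-1})\varepsilon_n$.
\end{proof}

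\section{Optimality of the exponents}\label{sec:sharp}

Two examples on $\Omega=(0,1)$ show that no exponent in Theorem \ref{thm:post} can be increased, as long as $v$ ranges over $\ps$ and the constant depends on the data only through $K$. In both, $\varepsilon\downarrow0$, and $\simeq$ denotes a two-sided bound with constants independent of $\varepsilon$.

\begin{example}[The exponents $\rho$ and $\kappa$]
Fix a nonzero $\varphi\in C_0^\infty(0,1)$ and let $v=u^*+\varepsilon\varphi$. Then $B(v)=0$ and $\|v-u^*\|_{1,p}\simeq\varepsilon$. For $p\ge2$ take $u^*=0$, so that $\|R(v)\|_*=\mathcal O(\varepsilon^{p-1})$. For $p<2$ take $u^*(x)=x$, so that $\|R(v)\|_*=\mathcal O(\varepsilon)$ because $A_p$ is smooth near $1$. In both cases $\calL(v)^\kappa=\|R(v)\|_*^\rho=\mathcal O(\varepsilon)$, and any larger exponent would give $o(\varepsilon)$.
\end{example}

\begin{example}[The exponent $\beta$]
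For $p=2$ it suffices to take $v=u^*+\varepsilon$. For $p\ne2$ put $h=\varepsilon^{(1-\beta)p'}$, and define $u^*$ and $v$ by $u^*(0)=v(0)=0$ and
\[
(u^*)'=\begin{cases}\mathbf 1_{(h,1)}&\text{if }p>2,\\ h^{-1/p}\,\mathbf 1_{(0,h)}&\text{if }p<2,\end{cases}
\qquad\qquad A_p(v')=A_p\big((u^*)'\big)+\varepsilon^{1/\alpha}.
\]
Since $\|(u^*)'\|_p\le1$, the function $u^*$ is a weak solution for data of norm at most $1$. The two fluxes differ by a constant, so $R(v)=0$. The error $e=v-u^*$ satisfies $0\le e'\le\varepsilon$ on $(h,1)$. On $(0,h)$ we have $e'=\varepsilon^{1/(p-1)}=\varepsilon/h$ if $p>2$. If $p<2$, the mean value theorem gives
\[
e'=\big(h^{-1/p'}+\varepsilon^{p-1}\big)^{p'-1}-\big(h^{-1/p'}\big)^{p'-1}\simeq\varepsilon^{p-1}h^{2/p'-1}=\varepsilon/h
\quad\text{on }(0,h).
\]
In both cases $\|B(v)\|_\partial=e(1)\simeq\varepsilon$, while $\|e\|_{1,p}\ge\|e'\|_{L^p(0,h)}\simeq\varepsilon h^{-1/p'}=\varepsilon^\beta$.
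\end{example}

\section{Conclusion}\label{sec:concl}

We have reduced the error estimates of Choi, Ko and Kwon to three inequalities: $X^s\le CD$, $Y^t\le CD$ and $D\le C(rX+bY)$. The first two are one lemma at conjugate exponents, and the third comes from one test function. Bounding the flux error by $D$, and not by the gradient error, both shortens the proof and yields the optimal boundary exponent. As in \cite{CKK}, the results concern the exact loss. Estimating the effect of a finite test space and of quadrature on that loss remains a separate problem.

\end{document}
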